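\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Derandomizing SGD: Near-Optimal Rates from a Fixed Data Order and Warm-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) and random reshuffling (RR) have much better guarantees than the deterministic incremental gradient (IG) method, and the difference is usually attributed to randomness. We analyze the plain SGD update along a fixed, data-independent sequence of samples and step sizes. For over-parameterized problems with $n$ convex $L$-smooth losses and Polyak-\L ojasiewicz (PL) condition number $\kappa$, a single schedule reaches accuracy $\epsilon$ in $n^{o(1)}(n\sqrt\kappa+\kappa)\log(1/\epsilon)$ steps, compared with $n\kappa\log(1/\epsilon)$ for IG. Up to $n^{o(1)}$ and logarithmic factors, this is the rate of independent sampling when $\kappa\ge n^2$, and the best rate of \emph{any} deterministic first-order method when $\kappa\le n^2$. Ordering and warm-up therefore yield acceleration, with no momentum and no step size above $1/(2L)$. More generally, we recover the classical SGD bound for smooth or non-smooth convex losses, with $T$ deterministic steps playing the role of $n^{-o(1)}\min\{T,T^2/n^2\}$ independent samples. For non-convex PL problems with strong growth constant $\rho\ge n^{3/2}$, a deterministic shuffle attains the RR rate of Fan, Thrampoulidis and Schmidt.
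\end{abstract}

\section{Introduction}
Training a model on $n$ samples leads to the problem
\begin{align}
\min_x\Big\{f(x)=\frac1n\sum_{i}f_i(x)\Big\}, \label{eq:p}
\end{align}
which is most often solved by the iteration
\begin{align}
x_{t+1}=x_t-\eta_t g_t,\qquad g_t=\nabla f_{i_t}(x_t). \label{eq:sgd}
\end{align}
For a non-smooth convex loss, $\nabla f_i$ denotes an arbitrary subgradient. Stochastic gradient descent (SGD) draws the indices $i_t$ independently. Random reshuffling (RR) draws a new permutation in each epoch, and the incremental gradient (IG) method repeats one permutation forever.

Fan, Thrampoulidis and Schmidt~\cite{fan} compare these rules on over-parameterized problems, where one point fits all samples. Under the Polyak-\L ojasiewicz (PL) condition, their bound for IG is worse than their bound for RR by up to a factor of $\sqrt n$. For convex losses the gap between deterministic and random orders grows to a factor of $n$. Such gaps go back to Nedi\'c and Bertsekas~\cite{nedic}, and they are the main theoretical reason for randomizing~\eqref{eq:sgd}. However, IG is only one deterministic rule. This leaves open how much of the advantage really comes from randomness.

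We call a sequence $(i_t,\eta_t)$ that is fixed before the data are seen a \emph{schedule}. A guarantee for a schedule must hold even when the losses are designed with full knowledge of it. In this work we determine, up to a factor $n^{o(1)}$, the best rates of schedules for over-parameterized smooth convex problems (with the usual bound on the step size) and for Lipschitz convex problems. The update~\eqref{eq:sgd} loses only what every deterministic algorithm must lose.

Our schedules combine permutations given by multiplication in a finite field with \emph{nested warm-up}. In a warm-up, a stretch of data is traversed several times and the step size is doubled after each traversal. Algorithm~\ref{alg} does this recursively at several scales; its parameters are specified in Section~\ref{sec:results}.

\begin{algorithm}[t]
\caption{SGD with nested warm-up (one run)}\label{alg}
\textbf{Input:} $x$, permutations $\pi_1,\dots,\pi_K$, depth $d$, peak step size $\eta$
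\begin{algorithmic}[1]
\State Write $\pi_1,\dots,\pi_K$ one after another as $w(0),\dots,w(Kn-1)$.
\State Call \textsc{Block}$(2d,I,\eta)$ for each level-$2d$ interval $I$, from left to right.
\Procedure{Block}{$\ell,I,\theta$}
\If{$\ell=0$} \State $x\gets x-\theta\,\nabla f_{w(p)}(x)$, where $I=\{p\}$
\Else
\For{phase $j=1,\dots,H$}
\For{each level-$(\ell-1)$ interval $I'\subseteq I$, from left to right}
\State \textsc{Block}$(\ell-1,I',2^{j-H}\theta)$
\EndFor
\EndFor
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Related Work}
\paragraph{Random Orders:} SGD converges linearly under interpolation, at a rate that does not depend on $n$~\cite{needell,vaswani}. The analyses of RR in~\cite{mishchenko,nguyen,fan} use step sizes of order at most $1/n$. Liu~\cite{liu} recently removed this restriction for smooth convex losses, showing that RR is as fast as SGD there. His proof exchanges two entries of a uniformly random permutation, so it does not apply to a fixed order. Lipschitz convex losses are treated in~\cite{koren,liuzhou}.

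\paragraph{Deterministic Orders:} the guarantees for IG in~\cite{nedic,mishchenko,nguyen,fan,koloskova} hold for an arbitrary order, and so cannot benefit from a well-chosen one. Lower bounds show that repeating one permutation can indeed be slow~\cite{safran,kim}, as it is for coordinate descent~\cite{sunye}. Faster orders are known when the order may depend on the gradients, as in GraB~\cite{grab}, or when the losses are quadratic~\cite{rajput}. Our orders are independent of the data and apply to general convex losses.

\paragraph{Acceleration and Lower Bounds:} Woodworth and Srebro~\cite{ws} show that accelerated full-gradient descent is an optimal deterministic method for smooth convex finite sums. Step-size schedules can also accelerate full-gradient descent without momentum, fully on quadratics~\cite{fractal} and partially on general convex functions~\cite{silver}. Those schedules are recursive, as ours is, but they rely on steps far above $2/L$.

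\paragraph{Techniques:} using field multiplication to obtain pairwise balance is standard in hashing~\cite{carter}. Comparing two trajectories on the same samples is the basis of stability arguments~\cite{hardt}, and warm-up is a common heuristic~\cite{goyal}. We also use dyadic chaining in the style of Rademacher and Menshov. To our knowledge, the use of nested warm-up to control the movement of the iterates is new.

\section{Assumptions}
The losses are defined on a Euclidean space of any dimension. We assume that the set $X^*$ of minimizers of $f$ is non-empty, and write $f^*$ for the minimum. For a fixed $x^*\in X^*$, let $D=\norm{x_0-x^*}$ and $\phi_i(x)=f_i(x)-f_i(x^*)$.

Our most general result uses a per-sample form of the relaxed weak growth condition of~\cite{fan}.
\begin{assumption}[Convexity and Growth]\label{a:growth}
Each $f_i$ is convex, and there are $L,\sigma_i\ge0$ such that $\norm g^2\le 2L\phi_i(x)+\sigma_i^2$ for all $x$ and all $g\in\partial f_i(x)$. We set $\sigma^2=\frac1n\sum_i\sigma_i^2$.
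\end{assumption}
Convex $G$-Lipschitz losses satisfy this with $L=0$ and $\sigma=G$. Convex $L$-smooth losses that are bounded below satisfy it with $\sigma_i^2=2L(f_i(x^*)-\inf f_i)$.

\begin{assumption}[Smoothness and $\mu$-PL]\label{a:pl}
Each $\nabla f_i$ is $L$-Lipschitz, and for some $0<\mu\le L$ we have $\norm{\nabla f(x)}^2\ge2\mu(f(x)-f^*)$ for all $x$. We set $\kappa=L/\mu$.
\end{assumption}
Our $L$ is the constant called $L_{\max}$ in~\cite{fan}. Assumption~\ref{a:pl} implies quadratic growth~\cite[Theorem~2 and its proof]{karimi}:
\begin{align}
f(x)-f^*\ge\tfrac\mu2\dist(x,X^*)^2. \label{eq:qg}
\end{align}
Over-parameterization is expressed by one of the next two conditions.
\begin{assumption}[Convex Interpolation]\label{a:interp}
Each $f_i$ is convex, and some point minimizes all the $f_i$.
\end{assumption}
\begin{assumption}[Strong Growth, SGC]\label{a:sgc}
For some $\rho\ge1$ and all $x$, we have $\frac1n\sum_i\norm{\nabla f_i(x)}^2\le\rho\norm{\nabla f(x)}^2$.
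\end{assumption}
Assumptions~\ref{a:pl} and~\ref{a:interp} imply Assumption~\ref{a:growth} with $\sigma=0$, for every choice of $x^*\in X^*$. Under Assumptions~\ref{a:pl} and~\ref{a:sgc}, each $\nabla f_i$ vanishes on $X^*$. Then~\eqref{eq:qg} gives $\norm{\nabla f_i(x)}\le L\dist(x,X^*)\le\kappa\norm{\nabla f(x)}$, so we always take $\rho\le\kappa^2$.

Finally, we assume $n=2^r$ with $r\ge1$. Any problem can be brought to this form by adding fewer than $n$ zero losses, whose steps can be skipped. This preserves $X^*$ and $L$, and changes $f,\mu,\rho,\sigma^2$ by at most a factor of two.

\section{Contributions}
\begin{table}[t]
\centering
\caption{Gradient evaluations needed for accuracy $\epsilon$ by the update~\eqref{eq:sgd}. We omit constants, the factor $\log(1/\epsilon)$ in the PL columns, and a factor $n^{o(1)}$ in our three convex entries. In the two middle columns $L$, $G$ and $D$ are scaled to one. In the first column, \cite{needell,mishchenko} are stated for strongly convex $f$ and \cite{liu} uses restarts. The last row refers to deterministic orders, with step sizes in $[0,2/L]$ in the smooth cases.}\label{tab}
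\small\setlength{\tabcolsep}{4pt}
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{3}{c}{Convex losses} & Non-convex\\
 & Interp+PL & Interp & Lipschitz & SGC+PL\\ \midrule
SGD & $\kappa$ \cite{needell} & $\frac1\epsilon$ \cite{vaswani} & $\frac1{\epsilon^2}$ \cite{ny} & $\kappa\rho$ \cite{vaswani}\\[3pt]
RR & $n+\kappa$ \cite{liu} & $n+\frac1\epsilon$ \cite{liu} & $n+\frac{\sqrt n}{\epsilon^2}$ \cite{koren} & $\kappa(n+\sqrt{n\rho})$ \cite{fan}\\[3pt]
IG & $n\kappa$ \cite{mishchenko} & $\frac n\epsilon$ \cite{mishchenko} & $\frac n{\epsilon^2}$ \cite{nedic} & $\kappa n\sqrt\rho$ \cite{fan}\\ \midrule
This work & $n\sqrt\kappa+\kappa$ & $\frac n{\sqrt\epsilon}+\frac1\epsilon$ & $\frac n\epsilon+\frac1{\epsilon^2}$ & $\kappa(n\rho^{1/6}+\sqrt{n\rho})$\\[3pt]
Lower bound & $n\sqrt\kappa+\kappa$ & $\frac n{\sqrt\epsilon}+\frac1\epsilon$ & $\frac n\epsilon+\frac1{\epsilon^2}$ & --\\
\bottomrule
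\end{tabular}
\end{table}

Table~\ref{tab} places our rates next to earlier ones. All of our guarantees hold with certainty and are independent of the dimension.

\paragraph{Derandomized SGD:} under Assumption~\ref{a:growth}, $T$ steps of Algorithm~\ref{alg} satisfy the classical bound for $n^{-o(1)}\min\{T,T^2/n^2\}$ steps of SGD (Theorem~\ref{thm:main}). For $T\ge n^2$, the cost of a deterministic order thus drops from a factor of $n$ to $n^{o(1)}$.

\paragraph{Acceleration under Interpolation:} one schedule, which does not depend on $\mu$ or $\epsilon$, makes the last iterate converge linearly with complexity $n^{o(1)}(n\sqrt\kappa+\kappa)$ (Theorem~\ref{thm:pl}). For $\kappa\le n^2$ this is the rate of Nesterov's method. For $\kappa\le n^{4/3}$ we obtain it up to logarithmic factors with ordinary epochs, each of which is a permutation with a constant step size.

\paragraph{Non-Convex Losses under SGC:} a deterministic shuffle with a constant step size matches the RR bound of~\cite{fan} when $\rho\ge n^{3/2}$ (Theorem~\ref{thm:sgc}). It improves on the bound $\kappa\rho$ for SGD once $\rho\gg n^{6/5}$, whereas the bound for IG requires $\rho\gg n^2$.

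\paragraph{Optimality:} in the three convex entries, the terms containing $n$ are necessary for every deterministic first-order method. The remaining terms are necessary for~\eqref{eq:sgd} in any order, random or not, with step sizes in the usual range (Proposition~\ref{prop:lower} and Remark~\ref{rem:lower}).

\section{Convergence Results}\label{sec:results}
We first complete the description of Algorithm~\ref{alg}. Number the samples $0,\dots,n-1$. Identify these integers with the field $\F$ of order $n=2^r$, by reading binary digits as coordinates in a basis over $\F_2$. The permutations are
\begin{align}
\pi_k(m)=a_k\cdot m\quad\text{(product in $\F$)},\qquad a_k\ne0. \label{eq:perm}
\end{align}
Unless stated otherwise, $a_1,a_2,\dots$ runs cyclically through the $n-1$ non-zero elements of $\F$.

For a power of two $u$, an \emph{aligned interval} of length $u$ is a set of integers $\{su,\dots,su+u-1\}$. Given a depth $1\le d\le r$, the \emph{level-$\ell$ intervals}, $0\le\ell\le 2d$, are the non-empty intersections of $\{0,\dots,Kn-1\}$ with the aligned intervals of length $2^{\lfloor \ell r/d\rfloor}$. Level $0$ consists of single positions and level $d$ of whole permutations. We set
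\begin{align}
H=2r+2d,\qquad b=2^{\lceil r/d\rceil},\qquad M=\frac{K^2}{2d^2b^2H^2\,\lceil K/(n-1)\rceil}. \label{eq:params}
\end{align}
Each interval contains at most $b$ intervals of the level below, and a run takes $T=KnH^{2d}$ steps. Let $d_n=\lceil\sqrt{r/\log_2(r+1)}\,\rceil$. We write $C_n$ for a factor that depends only on $n$ and has size $2^{O(\sqrt{r\log(r+1)})}=n^{o(1)}$.

The three theorems below are proved in Appendix~\ref{app:proofs}.

\begin{theorem}[Nested Warm-Up + Convexity]\label{thm:main}
Suppose Assumption~\ref{a:growth} holds. Let $K\ge1$, and let $\tau>0$ satisfy $\tau L\le\frac12$. Run Algorithm~\ref{alg} with $\eta$ chosen so that the step sizes sum to $\tau M$. Then $\bar x=\sum_t\eta_tx_t/\sum_t\eta_t$ satisfies
\begin{align}
f(\bar x)-f^*\le252\Big(\frac{D^2}{\tau M}+\tau\sigma^2\Big). \label{eq:main}
\end{align}
For $d=d_n$, we have $M\ge\min\{T,T^2/n^2\}/C_n$.
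\end{theorem}

\begin{remark}
Up to the constant, \eqref{eq:main} is the usual bound on the expected error of $M$ steps of SGD with step size $\tau$. Choosing $\tau=\min\{\frac1{2L},\frac D{\sigma\sqrt M}\}$ gives the errors
\begin{align*}
C_nLD^2\Big(\frac1T+\frac{n^2}{T^2}\Big)\qquad\text{and}\qquad C_nGD\Big(\frac1{\sqrt T}+\frac nT\Big)
\end{align*}
for smooth interpolating losses and for $G$-Lipschitz losses, respectively.
\end{remark}

To remove the need to choose $K$, we chain runs together, each starting at the last iterate of the previous one. The \emph{universal schedule} with parameters $(d,\eta)$ consists of stages $s=0,1,2,\dots$ In stage $s$, for each $j=0,\dots,\min\{s,r\}$, it performs $2^{s-j}$ runs with $K=2^j$.

\begin{theorem}[Nested Warm-Up + Interpolation + $\mu$-PL]\label{thm:pl}
Suppose Assumptions~\ref{a:pl} and~\ref{a:interp} hold, and let $0<\epsilon\le1/e$. The universal schedule satisfies $\dist(x_t,X^*)^2\le\epsilon\dist(x_0,X^*)^2$ for all $t\ge T_\epsilon$ in the following two cases.
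\begin{enumerate}
\item[(a)] With $d=d_n$ and $\eta=\frac1{2L}$,
\[T_\epsilon=C_n\,(n\sqrt\kappa+\kappa)\log(1/\epsilon).\]
\item[(b)] With $d=1$, $\eta=\frac1{2Ln^{1/3}}$ and the multipliers of Lemma~\ref{lem:balance}(iii),
\[T_\epsilon=O\big((n\sqrt\kappa+n^{1/3}\kappa)\log^8(n)\log(1/\epsilon)\big).\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $d=1$, the schedule is a sequence of ordinary epochs. Each permutation is used for $H=O(\log n)$ consecutive epochs, and the step size doubles from one to the next. For $d>1$, samples are also revisited before a pass over the data is complete.
\end{remark}

\begin{theorem}[Deterministic Shuffling + SGC + $\mu$-PL]\label{thm:sgc}
Suppose Assumptions~\ref{a:pl} and~\ref{a:sgc} hold. Let
\[K=\min\{n-1,\lceil\rho^{2/3}\rceil\},\qquad h=\tfrac1{32}\min\{\sqrt{K/\rho},\,K^{-1/4}\}.\]
Run~\eqref{eq:sgd} with the constant step size $\eta=h/(nL)$, using the order $\pi_k$ in epoch $k$. Then any $K$ consecutive epochs divide $f-f^*$ by at least $1+\frac{3hK}{5\kappa}$. Hence a relative error $\epsilon\le1/e$ is reached in $O\big(\kappa(n\rho^{1/6}+\sqrt{n\rho})\log(1/\epsilon)\big)$ steps.
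\end{theorem}

The matching lower bounds are essentially those of Woodworth and Srebro~\cite{ws}. Appendix~\ref{app:lower} repeats their construction to confirm that it is compatible with interpolation.

\begin{proposition}\label{prop:lower}
Let $k\ge1$. Consider a deterministic algorithm that starts at $x_0=0$, makes at most $kn/2$ queries for the value and a subgradient of a single loss, and returns $\hat x$.
\begin{enumerate}
\item[(a)] There are quadratic losses satisfying Assumptions~\ref{a:pl} and~\ref{a:interp}, with $\kappa=32k^2$ and $\dist(x_0,X^*)=D$, for which $f(\hat x)-f^*\ge\frac{LD^2}{64k^2}$ and $\dist(\hat x,X^*)^2\ge\frac{D^2}2$.
\item[(b)] There are convex $G$-Lipschitz losses with $\dist(x_0,X^*)=D$ for which $f(\hat x)-f^*\ge\frac{GD}{8k}$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:lower}
The terms without $n$ already arise for identical losses. Take $f_i(x)=\frac L{8T}x^2$, so that $\kappa=4T$, and start at $x_0=D$. With step sizes in $[0,2/L]$, the first $T$ iterates all satisfy $x_t\ge D/2$. Every average of them therefore has error at least $LD^2/(32T)$. The lower bound $\Omega(GD/\sqrt T)$ for a single Lipschitz function is classical~\cite{ny}.
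\end{remark}

\subsection{Proof Sketch}
For any order, the usual telescoping argument shows that the sampled gaps $\phi_{i_t}(x_t)$ are small on average. The difficulty is that each loss is evaluated at its own points. Let $z_i$ be the average of the points at which $f_i$ is used. By convexity, $\frac1n\sum_i\phi_i(z_i)$ is small, so it suffices to show that the $z_i$ nearly coincide (Lemma~\ref{lem:transfer}).

The permutations~\eqref{eq:perm} reduce this to a question about movement. Cut the run into intervals of equal length, and add up the squared net displacements of the iterate over these intervals. If this sum is at most $W$ at every scale, then the variance of the $z_i$ is roughly $(\frac1{K^2}+\frac1{Kn})W$ (Lemmas~\ref{lem:balance} and~\ref{lem:spread}). We would like $W\approx D^2$. For intervals of $u$ constant steps, however, the Cauchy--Schwarz inequality only gives $W\lesssim uD^2$.

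Warm-up removes the factor $u$. Two trajectories that see the same losses, one with twice the step size of the other, separate only by an amount controlled by their sampled gaps. Phase $j$ starts where phase $j-1$ ends. Their initial separation is therefore the displacement of phase $j-1$, and their final separation is the displacement of phase $j$. The first phase hardly moves, so no phase moves much (Lemma~\ref{lem:warm}). Controlling $2d$ scales costs a factor $H^{2d}$ in length, and the gaps between scales cost a power of $b\approx n^{1/d}$. Balancing the two gives $C_n$.

\section{Conclusion}
We have shown that the plain SGD update, run on a schedule fixed in advance, nearly matches the slower of two benchmarks on over-parameterized or Lipschitz convex problems: independent sampling, and the best deterministic first-order method. Most of the gap between IG and random orders is therefore due to the schedule of IG and not to determinism.

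These are worst-case results. The factor $C_n$ is large for practical values of $n$, and we report no experiments. We do not know whether $C_n$ can be made polylogarithmic. We also do not know whether the factor $n^{1/3}$ in Theorem~\ref{thm:pl}(b) or the factor $\rho^{1/6}$ in Theorem~\ref{thm:sgc} is necessary.

\appendix
\section{Useful Lemmas}
For a vector-valued function $v$ on $\F$, write $\norm v^2=\frac1n\sum_i\norm{v(i)}^2$ and $\Var v=\norm{v-\bar v}^2$, where $\bar v$ is the mean of $v$. Note that $\sqrt{\Var}$ is a seminorm that vanishes on constants.

Let $u\le n$ be a power of two. The set $U=\{0,\dots,u-1\}$ is an additive subgroup of $\F$, and its cosets are the aligned intervals of length $u$. For $a\ne0$, define
\[(\Pi_{a,u}v)(i)=\frac1u\sum_{y\in U}v(i+ay).\]
This is the orthogonal projection onto the functions $v$ for which $m\mapsto v(am)$ is constant on each of these intervals. We call $a_1,\dots,a_K$ \emph{$(u,\Lambda)$-balanced} if $\sum_k\norm{\Pi_{a_k,u}\xi}^2\le\Lambda\norm\xi^2$ for every $\xi$ of mean zero.

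\begin{lemma}\label{lem:balance}
\begin{enumerate}
\item[(i)] If $a_1,\dots,a_K$ are $(u,\Lambda)$-balanced and each $v_k\circ\pi_k$ is constant on the aligned intervals of length $u$, then $\Var\sum_kv_k\le\Lambda\sum_k\norm{v_k}^2$.
\item[(ii)] Any $K$ consecutive terms of the cyclic sequence of multipliers are $(u,\Lambda)$-balanced with $\Lambda=\lceil K/(n-1)\rceil\,n/u$.
\item[(iii)] There are multipliers $a_1,\dots,a_n$, computable deterministically in time polynomial in $n$, such that $a_1,\dots,a_K$ are $(u,\,2K/u+3r)$-balanced for all $K\le n$ and all powers of two $u<n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\xi$ be $\sum_kv_k$ minus its mean. Since $\Pi_{a_k,u}v_k=v_k$,
\[\norm\xi^2=\sum_k\langle\Pi_{a_k,u}\xi,v_k\rangle\le\sqrt\Lambda\,\norm\xi\Big(\sum_k\norm{v_k}^2\Big)^{1/2}.\]

(ii) For $y\neq0$, the product $ay$ runs through all non-zero elements as $a$ does. For $\xi$ of mean zero, this gives
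\begin{align}
\sum_{a\ne0}(\Pi_{a,u}\xi)(i)=\frac1u\Big[(n-1)\xi(i)+(u-1)\sum_{z\ne0}\xi(i+z)\Big]=\Big(\frac nu-1\Big)\xi(i). \label{eq:design}
\end{align}
Take the inner product with $\xi$, and note that each multiplier occurs at most $\lceil K/(n-1)\rceil$ times.

(iii) The additive characters of $\F$ form an orthonormal eigenbasis of every $\Pi_{a,u}$, with eigenvalues $0$ and $1$. For a non-constant character $\chi$, let $Z_{K,u,\chi}$ count the $k\le K$ with $\Pi_{a_k,u}\chi=\chi$. We need $Z_{K,u,\chi}\le2K/u+3r$ for all $K,u,\chi$.

Draw the $a_k$ independently and uniformly from $\F\setminus\{0\}$. By~\eqref{eq:design}, each $k$ is counted with probability $\frac{n/u-1}{n-1}\le\frac1u$, so $\mathbb E\,e^{Z_{K,u,\chi}}\le e^{2K/u}$. Therefore
\[\mathbb E\sum_{K,u,\chi}\exp(Z_{K,u,\chi}-2K/u)\le rn^2\le e^{3r}.\]
Any choice for which the sum is at most its expectation has the required property. The method of conditional expectations finds one, fixing the $a_k$ one at a time. \qed
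\end{proof}

The next lemma passes from one point per loss to a single point.

\begin{lemma}\label{lem:transfer}
Suppose Assumption~\ref{a:growth} holds. Let the points $(z_i)_{i\in\F}$ have mean $\bar z$ and variance at most $V$, and let $A\ge\frac1n\sum_i\phi_i(z_i)$. Then
\[A\ge-\sigma\sqrt V\qquad\text{and}\qquad f(\bar z)-f^*\le2A+2\sigma\sqrt V+2LV.\]
\end{lemma}
\begin{proof}
Let $F=f(\bar z)-f^*\ge0$. By convexity, $\phi_i(\bar z)\le\phi_i(z_i)+\norm{\nabla f_i(\bar z)}\norm{\bar z-z_i}$. Averaging and applying Cauchy--Schwarz gives
\[F\le A+\sqrt{(2LF+\sigma^2)V}.\]
The square root is at most $F/2+LV+\sigma\sqrt V$, which proves the second claim. If $L\sqrt V\le\sigma$, it is also at most $F+\sigma\sqrt V$, which proves the first. If $L\sqrt V>\sigma$, Assumption~\ref{a:growth} gives $\phi_i\ge-\sigma_i^2/(2L)$, and so $A\ge-\sigma^2/(2L)\ge-\sigma\sqrt V$. \qed
\end{proof}

For the rest of this appendix, suppose Assumption~\ref{a:growth} holds, and fix a run $x_0,\dots,x_T$ of Algorithm~\ref{alg} with $\eta L\le\frac12$. A \emph{level-$\ell$ block} is one call of \textsc{Block} with first argument $\ell$. Each step lies in exactly one block of each level.

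The \emph{class} of a step is the vector $c\in\{1,\dots,H\}^{2d}$, where $c_\ell$ is the phase of the level-$\ell$ block in which the step occurs. Each class contains exactly one step for each of the $Kn$ positions, and hence $K$ steps for each loss. All steps of class $c$ have size $\eta_c=\eta\prod_\ell2^{c_\ell-H}\le\eta$. The \emph{top class} $(H,\dots,H)$ has step size $\eta$.

Let $A_c$ be the average of $\phi_{i_t}(x_t)$ over class $c$, and define
\begin{gather*}
S=\sum_t\eta_t\ge Kn\eta,\qquad \lambda_c=\frac{Kn\eta_c}S,\qquad \Phi=\sum_c\lambda_cA_c,\qquad\Psi=\sum_c\lambda_c|A_c|,\\
W=S(7\Psi+5\eta\sigma^2),\qquad\Delta=\norm{x_0-x^*}^2-\norm{x_T-x^*}^2.
\end{gather*}
The weights $\lambda_c$ sum to one, and $\sum_t\eta_t\phi_{i_t}(x_t)=S\Phi$. Assumption~\ref{a:growth} gives
\begin{align}
\eta\sum_t\eta_t\norm{g_t}^2\le\eta S(2L\Phi+\sigma^2)\le S(\Psi+\eta\sigma^2). \label{eq:grad}
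\end{align}

\begin{lemma}\label{lem:warm}
For a block of level $\ell\ge1$, let $D_j$ be the distance between the iterates at the start and at the end of its phase $j$.
\begin{enumerate}
\item[(i)] For each $\ell\ge1$ and each $j$, the sum of $D_j^2$ over all level-$\ell$ blocks is at most $W$. Also, $\sum_t\norm{x_{t+1}-x_t}^2\le W$.
\item[(ii)] Suppose $\sigma=0$, and let $P$ be the sum of $\eta_t\phi_{i_t}(x_t)$ over the block. Then every iterate of the block is within distance $H\sqrt{6P}$ of its first iterate.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P_j$ and $Q_j$ be the sums of $\eta_t\phi_{i_t}(x_t)$ and of $\eta\,\eta_t\norm{g_t}^2$ over phase $j$ of the block. The block covers at most $2^{2r}$ positions, and $\sum_j2^{j-H}\le2$. Hence the step sizes in its first phase sum to at most $2^{2r}\,2^{1-H}\,2^{\ell-1}\eta\le\eta$. By Cauchy--Schwarz, all iterates of the first phase lie within distance $\sqrt{Q_1}$ of the start of the block. In particular, $D_1^2\le Q_1$.

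Phases $j-1$ and $j$ use the same losses in the same order, and the step sizes of phase $j$ are twice as large. Consider two corresponding steps $z^+=z-\gamma g'$ and $x^+=x-2\gamma g$, where $g'\in\partial f_i(z)$ and $g\in\partial f_i(x)$. Convexity gives
\[\langle g',x-z\rangle\le\phi_i(x)-\phi_i(z)\le\langle g,x-z\rangle.\]
Expanding the square, we obtain
\begin{align}
\norm{x^+-z^+}^2\le\norm{x-z}^2+2\gamma\phi_i(z)-2\gamma\phi_i(x)+2\norm{\gamma g'}^2+2\norm{2\gamma g}^2. \label{eq:two}
\end{align}
The starting points of the two phases are at distance $D_{j-1}$, and their end points are at distance $D_j$. Summing~\eqref{eq:two} over the phase therefore gives
\[D_j^2\le D_{j-1}^2+2P_{j-1}-P_j+2Q_{j-1}+2Q_j.\]

(i) By induction, $D_j^2\le\sum_{s}e_{j,s}P_s+5\sum_sQ_s$, with coefficients $e_{j,s}\in\{-1,0,1,2\}$ that do not depend on the block. The sum of $P_s$ over all level-$\ell$ blocks equals $S\sum_{c:\,c_\ell=s}\lambda_cA_c$. We first sum over the blocks and then take absolute values. With~\eqref{eq:grad}, this bounds the sum of the $D_j^2$ by $2S\Psi+5S(\Psi+\eta\sigma^2)=W$. The claim about single steps follows directly from~\eqref{eq:grad}.

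(ii) Now $\phi_i\ge0$ and $Q_j\le P_j$. Let $\delta_1$ be the largest distance between an iterate of phase $1$ and the start of the block. For $j\ge2$, let $\delta_j$ be the largest distance between corresponding iterates of phases $j-1$ and $j$. End points are included in both cases, so $D_j\le\delta_j$. We have $\delta_1^2\le P_1$. Summing~\eqref{eq:two} over an initial part of the phase gives $\delta_j^2\le\delta_{j-1}^2+4P_{j-1}+2P_j$. Thus $\delta_j^2\le6P$ for all $j$. An iterate of phase $j$ is within distance $\delta_1+\dots+\delta_j$ of the start. \qed
\end{proof}

Let $z_c(i)$ be the average of the $K$ points at which $\nabla f_i$ is evaluated in class $c$. By Jensen's inequality, $\frac1n\sum_i\phi_i(z_c(i))\le A_c$. The mean $\bar z_c$ of $z_c$ is the average of the iterates of class $c$.

\begin{lemma}\label{lem:spread}
With the cyclic multipliers, $\Var z_c\le W/M$ for every class $c$.
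\end{lemma}
\begin{proof}
For a position $p$, consider the class-$c$ step at $p$, and let $y_\ell(p)$ be the first iterate of the level-$\ell$ block containing it. Then $y_0(p)$ is the point at which this step is taken, and $y_\ell$ is constant on level-$\ell$ intervals. Let $p_k(i)=(k-1)n+\pi_k^{-1}(i)$ and $v_{k,\ell}(i)=(y_{\ell-1}-y_\ell)(p_k(i))$. Since $y_d(p_k(i))$ does not depend on $i$,
\begin{align}
z_c=\text{constant}+\frac1K\sum_{\ell=1}^d\sum_{k=1}^Kv_{k,\ell}. \label{eq:chain}
\end{align}

Fix $1\le\ell\le d$ and a level-$(\ell-1)$ interval $I'$ inside a level-$\ell$ interval $I$. To get from $y_\ell(I)$ to $y_{\ell-1}(I')$, the algorithm completes fewer than $H$ phases of the block for $I$, followed by fewer than $b$ blocks of level $\ell-1$. Hence $y_{\ell-1}(I')-y_\ell(I)$ is a sum of at most $bH$ displacements. Each is the displacement over a phase of level $\ell$ or $\ell-1$, where a phase of level $0$ means a single step.

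As $I'$ ranges over all level-$(\ell-1)$ intervals, each such displacement appears at most $b$ times. By Lemma~\ref{lem:warm}(i), their squared lengths sum to at most $2HW$. Therefore
\[\sum_{I'}\norm{y_{\ell-1}(I')-y_\ell(I)}^2\le bH\cdot b\cdot2HW.\]
If $u$ is the length of the level-$(\ell-1)$ intervals, the left side equals $\frac nu\sum_k\norm{v_{k,\ell}}^2$. Parts (i) and (ii) of Lemma~\ref{lem:balance} now give
\[\Var\sum_kv_{k,\ell}\le2b^2H^2\lceil K/(n-1)\rceil\,W.\]
Apply the triangle inequality for $\sqrt{\Var}$ in~\eqref{eq:chain}, and compare with~\eqref{eq:params}. \qed
\end{proof}

\section{Main Theorem Proofs}\label{app:proofs}
\subsection{Theorem~\ref{thm:main} Proof}
\begin{proof}
We have $M\le Kn$ and $\tau M=S\ge Kn\eta$. Hence $\eta\le\tau$, and the lemmas above apply. By convexity,
\begin{align}
\norm{x_{t+1}-x^*}^2\le\norm{x_t-x^*}^2-2\eta_t\phi_{i_t}(x_t)+\eta_t^2\norm{g_t}^2. \label{eq:step}
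\end{align}
Summing and using the first inequality in~\eqref{eq:grad} gives $2(1-\eta L)\Phi\le D^2/S+\eta\sigma^2$. It follows that
\[\Phi\le E:=\frac{D^2}{\tau M}+\tau\sigma^2.\]

Let $V=W/M$. Lemmas~\ref{lem:transfer} and~\ref{lem:spread} give $A_c\ge-\sigma\sqrt V$ for every class, so $\Psi\le\Phi+2\sigma\sqrt V$. Substituting this into the definition of $W$ yields
\[V=\tau(7\Psi+5\eta\sigma^2)\le7\tau E+14\tau\sigma\sqrt V+5\tau^2\sigma^2\le7\tau E+\frac V2+103\,\tau^2\sigma^2.\]
Since $\tau\sigma^2\le E$, we obtain $V\le220\,\tau E$. Consequently $2\sigma\sqrt V\le30E$ and $2LV\le220E$. As $\bar x=\sum_c\lambda_c\bar z_c$, convexity and Lemma~\ref{lem:transfer} give
\[f(\bar x)-f^*\le2\Phi+2\sigma\sqrt V+2LV\le252E.\]

Finally, $\lceil K/(n-1)\rceil\le4\max\{1,K/n\}$ and $T=KnH^{2d}$, so
\[M\ge\frac{\min\{T,\,T^2/n^2\}}{8d^2b^2H^{4d+2}}.\]
The logarithm of the denominator is $O(r/d+d\log(r+1))$. For $d=d_n$ this is $O(\sqrt{r\log(r+1)})$. \qed
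\end{proof}

\subsection{Theorem~\ref{thm:pl} Proof}
\begin{proof}
Here $\sigma=0$ and $\phi_i\ge0$. For every $x^*\in X^*$, \eqref{eq:step} gives
\[\norm{x_{t+1}-x^*}^2\le\norm{x_t-x^*}^2-\eta_t\phi_{i_t}(x_t).\]
In particular, the distance to $X^*$ never increases.

Consider one run $x_0,\dots,x_T$ with $K\le n$, and let $x^*$ be the projection of $x_0$ onto $X^*$. Then $S\Psi=S\Phi\le\Delta$. For the top class $c$, we have $A_c\le\Delta/(Kn\eta)$. Lemma~\ref{lem:transfer} gives
\begin{align}
f(\bar z_c)-f^*\le\frac{2\Delta}{Kn\eta}+2L\Var z_c. \label{eq:top}
\end{align}
We first bound the right side by $\beta L\Delta$ for a suitable $\beta$.

\emph{Case (a).} We have $W\le7\Delta$ and $Kn\ge M$. By Lemma~\ref{lem:spread}, we may take
\[\beta=18/M\le72\,d^2b^2H^2/K^2.\]

\emph{Case (b).} The top-class steps for $\pi_k$ form one epoch with step size $\eta$, which is the last phase of a level-$1$ block. Let $P^{(k)}$ be the sum of $\eta_t\phi_{i_t}(x_t)$ over this block, so that $\sum_kP^{(k)}\le\Delta$. Let $y_k(m)$ be the iterate after $m$ steps of the epoch. For $u\in\{1,2,4,\dots,n/2\}$, define
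\[v_{k,u}(\pi_k(m))=y_k\big(u\lfloor m/u\rfloor\big)-y_k\big(2u\lfloor m/(2u)\rfloor\big).\]
These terms telescope, so $z_c=\text{constant}+\frac1K\sum_u\sum_kv_{k,u}$.

We bound $v_{k,u}$ in two ways. Lemma~\ref{lem:warm}(ii) gives $\norm{v_{k,u}}^2\le24H^2P^{(k)}$. On each aligned interval of length $u$, the function $v_{k,u}\circ\pi_k$ is either zero or equal to the displacement over the preceding interval. By Cauchy--Schwarz, with the sum taken over the epoch,
\[\norm{v_{k,u}}^2\le\frac{u^2}n\sum_t\eta^2\norm{g_t}^2\le\frac{u^2}n\,2\eta LP^{(k)}=u^2n^{-4/3}P^{(k)}.\]
The geometric mean of the two bounds gives $\norm{v_{k,u}}^2\le5Hun^{-2/3}P^{(k)}$. By parts (i) and (iii) of Lemma~\ref{lem:balance},
\[\Var\sum_kv_{k,u}\le\Big(\frac{2K}u+3r\Big)\sum_k\norm{v_{k,u}}^2\le\big(10HKn^{-2/3}+72rH^2\big)\Delta.\]
There are $r$ values of $u$, so $\Var z_c$ is at most $r^2/K^2$ times the right side. Since $H=2r+2$, \eqref{eq:top} allows us to take
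\[\beta=O\Big(r^5\Big(\frac1{K^2}+\frac1{Kn^{2/3}}\Big)\Big).\]

\emph{Contraction of one run.} As $Kn\le n^2$, the run is a single block of level $2d$. The point $\bar z_c$ is an average of its iterates, so Lemma~\ref{lem:warm}(ii) gives $\norm{\bar z_c-x_0}^2\le6H^2\Delta$. By~\eqref{eq:qg}, we have $\dist(\bar z_c,X^*)^2\le2\kappa\beta\Delta$. Hence $\dist(x_0,X^*)^2\le R\Delta$ with $R=12H^2+4\kappa\beta$, and
\[\dist(x_T,X^*)^2\le\dist(x_0,X^*)^2-\Delta\le(1-1/R)\dist(x_0,X^*)^2.\]

\emph{The universal schedule.} Let $K$ be the largest power of two not exceeding $\min\{n,\sqrt\kappa\}$. Then $K+\kappa/K=O(\sqrt\kappa+\kappa/n)$, which gives
\begin{align*}
KR&=O\big(d^2b^2H^2(\sqrt\kappa+\kappa/n)\big)&&\text{in case (a)},\\
KR&=O\big(r^5(\sqrt\kappa+\kappa n^{-2/3})\big)&&\text{in case (b)}.
\end{align*}
Let $s$ be the least integer with $2^s\ge KR\log(1/\epsilon)$. Stage $s$ contains $2^s/K\ge R\log(1/\epsilon)$ runs with this value of $K$. Together they multiply the squared distance by at most $\epsilon$, and no other step increases it. Stages $0,\dots,s$ take at most
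\[(r+1)2^{s+1}nH^{2d}\le4(r+1)\,nH^{2d}KR\log(1/\epsilon)\]
steps. Substituting the two bounds on $KR$ proves the theorem. \qed
\end{proof}

\subsection{Theorem~\ref{thm:sgc} Proof}
\begin{proof}
We follow the epoch-wise descent argument of~\cite{nguyen,fan}, but replace the expectation over one permutation by a sum over $K$ epochs. Number these epochs $1,\dots,K$; their multipliers are distinct. Let epoch $k$ lead from $y_k$ to $y_{k+1}$, and let $\gamma=n\eta=h/L$.

\emph{Prefix sums.} For $\xi$ of mean zero, define the seminorms
\[N_k(\xi)=\Big(\frac1n\sum_{j=0}^{n-1}\Big\lVert\frac1n\sum_{m<j}\xi(\pi_k(m))\Big\rVert^2\Big)^{1/2}.\]
The binary expansion of $j$ splits $\{0,\dots,j-1\}$ into aligned intervals, at most one of each length $u\in\{1,2,\dots,n/2\}$. A given interval of length $u$ is used by at most $u$ values of $j$. The sum of $\xi\circ\pi_k$ over it is $u$ times the corresponding value of $\Pi_{a_k,u}\xi$. Hence $N_k(\xi)\le\sum_u\frac un\norm{\Pi_{a_k,u}\xi}$, and Lemma~\ref{lem:balance}(ii) gives
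\begin{align}
\Big(\sum_kN_k(\xi)^2\Big)^{1/2}\le\sum_u\sqrt{u/n}\;\norm\xi\le3\norm\xi. \label{eq:prefix}
\end{align}

\emph{One epoch.} Let $\xi_k(i)=\nabla f_i(y_k)-\nabla f(y_k)$. Let $R_k$ be the root mean square distance from $y_k$ of the $n$ points at which gradients are evaluated in epoch $k$. Comparing each gradient with its value at $y_k$ gives
\[R_k\le\gamma\norm{\nabla f(y_k)}+\gamma N_k(\xi_k)+hR_k.\]
We can therefore write $y_{k+1}=y_k-\gamma(\nabla f(y_k)+e_k)$, where
\begin{align}
\norm{e_k}\le LR_k\le2h\big(\norm{\nabla f(y_k)}+N_k(\xi_k)\big). \label{eq:err}
\end{align}
Let $F_k=f(y_k)-f^*$. Since $\gamma L\le1$, smoothness gives
\begin{align}
F_{k+1}\le F_k-\tfrac\gamma2\norm{\nabla f(y_k)}^2+\tfrac\gamma2\norm{e_k}^2. \label{eq:desc}
\end{align}

\emph{All $K$ epochs.} Let $\mathcal G^2=\sum_{k\le K}\norm{\nabla f(y_k)}^2$ and $\mathcal E^2=\sum_{k\le K}\norm{e_k}^2$. Choose $q\le K$ with $\norm{\nabla f(y_q)}^2\le\mathcal G^2/K$. The SGC and smoothness give
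\[\norm{\xi_q}\le\sqrt{\rho/K}\,\mathcal G,\qquad\sum_{l<K}\norm{\xi_{l+1}-\xi_l}\le L\sum_{l<K}\norm{y_{l+1}-y_l}\le h\sqrt K(\mathcal G+\mathcal E).\]
For every $k$, we have $N_k(\xi_k)\le N_k(\xi_q)+\sum_{l<K}N_k(\xi_{l+1}-\xi_l)$. Insert this into~\eqref{eq:err}, take the Euclidean norm over $k$, and apply~\eqref{eq:prefix} to each term:
\[\mathcal E\le2h\mathcal G+6h\sqrt{\rho/K}\,\mathcal G+6h^2\sqrt K(\mathcal G+\mathcal E)\le\tfrac14\mathcal G+\tfrac6{1024}(\mathcal G+\mathcal E).\]
Thus $\mathcal E\le\mathcal G/2$. Summing~\eqref{eq:desc} over all $k$ gives $F_1-F_{K+1}\ge\frac38\gamma\mathcal G^2$.

Since $K\le2\rho^{2/3}\le2\kappa^{4/3}$, we have $\gamma\mu K=hK/\kappa\le K^{3/4}/(32\kappa)\le1$. Summing~\eqref{eq:desc} over $k\ge q$ and applying the PL inequality at $y_q$ gives
\[F_{K+1}\le\frac{\mathcal G^2}{2\mu K}+\frac{\gamma\mathcal G^2}8\le\frac{5\mathcal G^2}{8\mu K}.\]
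The two bounds together give $F_1\ge(1+\frac{3hK}{5\kappa})F_{K+1}$. A relative error $\epsilon$ is therefore reached in $O(\frac{n\kappa}h\log\frac1\epsilon)$ steps, and $1/h=O(\rho^{1/6}+\sqrt{\rho/n})$. \qed
\end{proof}

\section{Lower Bound of Woodworth and Srebro under Interpolation}\label{app:lower}
\begin{proof}[of Proposition~\ref{prop:lower}]
Split the queries into $k$ consecutive windows of at most $n/2$ queries. Let $J_j$ be the set of losses queried in window $j$, and let $J_j=\emptyset$ for $k<j\le2k$. For orthonormal vectors $v_1,\dots,v_{2k}$, put $y_0=\delta=D/\sqrt{2k}$ and $y_j=\langle v_j,x\rangle$. Define
\[f_i(x)=\sum_{j:\,i\notin J_j}\psi(y_{j-1}-y_j),\]
where $\psi(t)=Lt^2/8$ in case (a) and $\psi(t)=G|t|/(2\sqrt{2k})$ in case (b). The map $x\mapsto(y_{j-1}-y_j)_j$ is $2$-Lipschitz, so the losses are $L$-smooth and $G$-Lipschitz, respectively. They all vanish on $X^*=\{x:y_1=\dots=y_{2k}=\delta\}$, which is at distance $D$ from the origin.

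Working in a sufficiently high dimension, choose $v_j$ at the end of window $j$, orthogonal to all points queried so far. Choose $v_{k+1},\dots,v_{2k}$ last, orthogonal to all queries and to $\hat x$. For a query in window $j$, term $j$ is absent from the queried loss, and all later terms have value zero and subgradient zero. The answer thus depends only on $v_l$ and $J_l$ for $l<j$, so the construction is consistent.

Each term occurs in at least half of the losses, so $f\ge\frac12\sum_j\psi(y_{j-1}-y_j)$. At $\hat x$ we have $y_{k+1}=\dots=y_{2k}=0$. Hence $\dist(\hat x,X^*)^2\ge k\delta^2=D^2/2$. Jensen's inequality gives $f(\hat x)\ge k\psi(\delta/(2k))$, which equals $LD^2/(64k^2)$ in case (a) and $GD/(8k)$ in case (b).

Finally, Cauchy--Schwarz gives $\sum_j(y_j-\delta)^2\le(2k)^2\sum_j(y_{j-1}-y_j)^2$. In case (a), this shows that $f(x)\ge\frac L{64k^2}\dist(x,X^*)^2$. Every non-zero eigenvalue of the Hessian of $f$ is therefore at least $L/(32k^2)$, and the PL inequality holds with this value of $\mu$. \qed
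\end{proof}

\end{document}
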